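# Tree Order and the Limits of Information Aggregation under Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellis, Piccione and Zhang (2026) prove that the price in a Hellwig market stays bounded away from full revelation when traders forecast with Chow–Liu trees. We make the gap explicit and study how far it extends to dependence trees of order $K$. We consider linear equilibria with at least two types of traders, each observing $J$ signals. For $K=1$, the correlation between price and value never exceeds the larger of the best single signal's correlation and the *square* of the full-information correlation. With independent signal errors and small supply noise, every equilibrium attains this bound. For $K\ge2$ and generic covariances, some sequence of equilibria approaches full revelation if and only if the best trees at the revealing price link the price to every other variable. In that case we compute the leading term of the information loss. When $K\ge2$ and either $K\ge J$ or errors are independent, all equilibria approach full revelation as supply noise vanishes. In contrast, for each $J\ge3$ there is an open set of economies in which equilibria exist and the gap persists at every order $K<J$.

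## 1. Introduction

A price can reveal dispersed information only if traders act on that information. When beliefs come from a statistical algorithm, the algorithm decides which signals they act on, and its decision depends on what the price already reveals. Ellis, Piccione and Zhang (2026, henceforth EPZ) study this feedback in the market of Hellwig (1980). Their traders fit a Chow and Liu (1968) tree to the joint distribution of the asset value $v$, the price $p$ and their own $J$ signals. Their main result, Theorem 2, concerns markets with at least two types of traders. It says that the correlation $\rho(p,v)$ is bounded away from its full-information level $\rho^*$, however small the supply noise.

That result raises two questions. Its proof uses compactness, so it does not say how large the gap is. It also allows each variable only one parent, so it does not say whether a richer algorithm closes the gap. This paper addresses both questions, allowing up to $K$ parents and leaving the market unchanged.

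Sections 2 and 3 describe the trees and the market. Our main tool appears in Section 3. It bounds a trader's expected profit from below by the amount by which her tree outperforms a model that uses the price in place of the value. Market clearing limits total profit, and therefore limits how well such trees can fit.

Section 4 contains the main results. For $K=1$, every equilibrium satisfies
$$\rho(p,v)\le\max\{\rho_{\max},(\rho^*)^2\},$$
where $\rho_{\max}$ is the correlation of the best single signal with $v$. With independent errors, equality holds in every equilibrium once supply noise is small.

For $K\ge2$ and generic covariances, one of two cases holds. In the first, the best trees at the revealing price never link some signal to the value, and the conclusion of EPZ holds. In the second, those trees link the price to everything. Then there are equilibria whose information loss vanishes at the Bayesian rate $\sigma_u^{2/3}$, where $\sigma_u$ is the standard deviation of supply. The order of the tree affects only the constant, which we compute.

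Section 5 shows that both cases occur on open sets. If errors are independent, two parents suffice for every equilibrium to become efficient, whatever $J$. For arbitrary covariances, $\max\{2,J\}$ parents suffice. This number cannot be lowered: for $J\ge3$, near an economy in which each trader's signals share a large common error, the gap generically survives at every order below $J$.

The closest work is EPZ. In addition to the qualitative bound, their Theorem 3 computes a symmetric equilibrium with identical types and $J=1$, and the two values in our bound appear there. We show that these values bound all equilibria of all economies in their model. EPZ define higher-order trees but analyze equilibrium only for $K=1$. The Bayesian benchmark is due to Grossman (1976) and Hellwig (1980). In the symmetric Bayesian case, the exponent $2/3$ can be read from the equations of Kyle (1989), reproduced in Section 5.1.1 of EPZ.

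Beliefs that factorize along a graph were brought to economics by Spiegler (2016). Spiegler (2020) and Eliaz, Spiegler and Weiss (2021) study the errors that the graphs used here can and cannot produce. Srebro (2001) studies likelihood maximization over these graphs and its computational difficulty; we assume that traders find an exact optimum. The norm in our constant is a version of the latent group lasso norm (Obozinski, Jacob and Vert, 2011).

## 2. Dependence Trees

Let $\nu$ be a nondegenerate normal distribution, and let $R$ be a directed acyclic graph (DAG) on its coordinates. Write $R(x)$ for the parents of $x$ and $\nu_R=\prod_x\nu(x\mid R(x))$. With $h$ denoting differential entropy and $\mathcal I$ mutual information,
$$D_{KL}(\nu\Vert\nu_R)=\sum_xh(x)-h(\nu)-S(R),\qquad S(R)=\sum_x\mathcal I(x;R(x)).\tag{1}$$
We call $S(R)$ the *score*. A complete DAG reproduces $\nu$, so no DAG has a higher score.

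Following EPZ, $R$ is a *dependence tree of order $K$* if every parent set is a clique with at most $K$ elements. We usually just say *tree*. A tree is *optimal* if it maximizes $S$ among trees of order $K$. For $K=1$, these are the Chow–Liu trees: the maximum-weight forests, with edge weights increasing in absolute correlation.

### 2.1. Standard facts

The *skeleton* of a DAG is its underlying undirected graph. We use three facts.

- **(T1)** The skeletons of trees of order $K$ are the chordal graphs whose cliques have at most $K+1$ nodes. Both $\nu_R$ and $S(R)$ depend only on the skeleton. A tree can be reoriented so that a topological order begins with any given clique, listed in any given order.
- **(T2)** If $x$ comes first, then every parent of a child of $x$ is either $x$ or a child of $x$.
- **(T3)** Every tree that is optimal at a covariance matrix sufficiently near a given nondegenerate one is also optimal at the given one.

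For (T1), see Tarjan and Yannakakis (1984) and Lauritzen (1996). Fact (T2) holds because parent sets are cliques. Fact (T3) holds because there are finitely many trees and their scores are continuous.

### 2.2. Merging two nodes

Several proofs compare a tree with one in which a node's children are handed to one of its parents.

**Lemma 1.** *Let $R$ be a tree of order $K$ and let $x\in R(y)$. Replacing $y$ by $x$ in every parent set gives a tree of order $K$ in which $y$ has no children.*

We call this operation *merging $y$ into $x$*. All proofs are in the appendix.

## 3. Asset market model

There are $I\ge2$ types of traders, each of unit mass. Type $i$ has CARA utility with risk tolerance $r^i>0$. The asset pays $v\sim N(0,\sigma_v^2)$ and its supply is $u\sim N(0,\sigma_u^2)$, with $\sigma_v,\sigma_u>0$. Type $i$ observes the price and the signals $s^i_j=v+\epsilon^i_j$, $j=1,\dots,J$. Here $\epsilon^i\sim N(0,\Sigma^i)$ with $\Sigma^i$ positive definite, and $v,u,\epsilon^1,\dots,\epsilon^I$ are independent.

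We call $(\sigma_v^2,\Sigma^1,\dots,\Sigma^I)$ the *information structure*. Errors are *independent* if every $\Sigma^i$ is diagonal. A property is *generic* if it holds outside a closed set of structures of Lebesgue measure zero.

Stack all signals in $s$. Let $C=\operatorname{Var}(s)$, let $\Sigma$ be the covariance matrix of all errors, and put
$$\omega=\operatorname{Var}(v\mid s),\qquad a=\omega\Sigma^{-1}\mathbf 1,\qquad f=E[v\mid s]=a\cdot s,\qquad\rho^*=\rho(f,v).$$
For a price $p$, write $\rho=\rho(p,v)$ and $V=\operatorname{Var}(v\mid p)$. Its *information loss* is
$$\Delta=V-\omega=\sigma_v^2\big((\rho^*)^2-\rho^2\big).$$

A trader of type $i$ fits a tree $R$ to the law $\nu$ of $(v,s^i,p)$. Let $m_R$ and $1/\tau_R$ be the mean and variance of $v$ given $(s^i,p)$ under $\nu_R$. Her demand is $r^i\tau_R(m_R-p)$.

**Definition 1.** A *$K$-equilibrium* consists of an affine function $p$ of $(s,u)$ with nonzero coefficient on $u$, and distributions $\mu^1,\dots,\mu^I$ over trees of order $K$, such that:

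1. $\mu^i$ is supported on trees that are optimal for the law of $(v,s^i,p)$;
2. $\sum_ir^i\sum_R\mu^i(R)\,\tau_R(m_R-p)=u$ for all $(s,u)$.

A price that does not depend on $u$ cannot clear the market, so the restriction on $p$ is harmless. For $K=1$ this is the equilibrium of EPZ. They also require $v$ to have a neighbor, which holds in every optimal tree by Lemma 2(a) below.

Write
$$\tau_Rm_R=\gamma_R\cdot s^i+b_R(p-Ep).$$
Let $\Gamma(p)$ be the set of vectors $(\gamma^1,\dots,\gamma^I)$ with $\gamma^i=r^i\sum_R\mu^i(R)\gamma_R$, where each $\mu^i$ is supported on optimal trees. Scores, $\tau_R$, $m_R$, $\gamma_R$ and $\Gamma$ are unchanged by invertible affine transformations of $p$.

**Lemma 2.**

*(a) If $(v,s^i,p)$ is nondegenerate and $R$ is optimal, then $\operatorname{Cov}(\tau_Rm_R,v)>0$.*

*(b) In a $K$-equilibrium, $\rho>0$ and $p$ is a nonzero multiple of $z=\gamma\cdot s-u$, where $\gamma\in\Gamma(z)$ is the vector generated by the $\mu^i$. Conversely, every $\gamma$ with $\gamma\in\Gamma(\gamma\cdot s-u)$ arises in a $K$-equilibrium.*

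Define the *fair price* $q=E[v\mid p]$ and the vector $c=\operatorname{Cov}(s,v-q)$, with blocks $c^i$. Suppose that $p$ is a nonzero multiple of $z=\gamma\cdot s-u$, for any $\gamma$, and write $q=\theta z$. Then
$$\theta\gamma=a-C^{-1}c,\qquad\gamma\cdot c=\theta\sigma_u^2,\qquad\Delta=a\cdot c=c'C^{-1}c+\theta^2\sigma_u^2.\tag{2}$$
The first identity restates the definition of $c$. The second says that $\operatorname{Cov}(z,v-q)=0$. The third follows from these and from $\operatorname{Cov}(f,v-q)=\operatorname{Var}f-\operatorname{Var}q$. Moreover, $c$ determines the law of $(v,s,q)$, since
$$\operatorname{Cov}(s,q)=\sigma_v^2\mathbf 1-c,\qquad\operatorname{Var}q=\operatorname{Cov}(v,q)=\operatorname{Var}f-a\cdot c.\tag{3}$$

The true expected profit from using $R$ and trading at the fair price, per unit of risk tolerance, is
$$\pi_R=E[\tau_R(m_R-q)(v-q)]=\gamma_R\cdot c^i.$$
By (2), total profit in equilibrium is
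$$\sum_ir^i\sum_R\mu^i(R)\pi_R=\theta\sigma_u^2\le\sigma_u\sqrt\Delta.\tag{4}$$

Trees are selected for fit rather than profit. The next lemma connects the two criteria.

**Lemma 3.** *Let $(v,s^i,p)$ be nondegenerate, and orient a tree $R$ with $p$ first. Let $R'$ be the DAG obtained by replacing $v$ by $p$ in every parent set and making $p$ the only parent of $v$. Then*
$$\pi_R\ge S(R)-S(R').\tag{5}$$
*If $R$ is optimal, the following also hold.*

*(a) If $K=1$, or $v$ is adjacent to $p$, or the neighbors of $v$ form a clique, then $\pi_R\ge0$.*

*(b) Let $K\ge2$. Suppose either that $J\le K$, or that $v$ is adjacent to $p$ and every signal is adjacent to $v$ or $p$. Then*
$$\pi_R\ge\max_j\mathcal I(v;s^i_j\mid p)\ge\kappa|c^i|^2,\tag{6}$$
*where $\kappa>0$ depends only on the information structure.*

## 4. Analysis

We first give a condition for existence. We then bound equilibrium information for $K=1$, and finally turn to higher orders.

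### 4.1. Existence

**Theorem 1.** *Fix $K$, the information structure and $\sigma_u$. Suppose that $\pi_R\ge0$ for every type, every price of the form $\gamma\cdot s-u$, and every tree that is optimal at that price. Then a $K$-equilibrium exists for all risk tolerances.*

By Lemma 3(a), the hypothesis always holds for $K=1$, where existence is Theorem 1 of EPZ. At higher orders, the weights $\gamma_R$ depend on the price and need not be bounded. The hypothesis prevents one type's weights from diverging. We verify it for the economies in Theorems 5 and 6(b).

### 4.2. Equilibrium information with Chow–Liu trees

Let $\rho_{\max}=\max_{i,j}\rho(s^i_j,v)$. Let $\rho_+$ be the largest correlation with $v$ of a convex combination of the signals. Then $\rho_+\le\rho^*$, with equality when errors are independent.

**Theorem 2.** *For all risk tolerances and all $\sigma_u>0$, every $1$-equilibrium satisfies*
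$$\rho\le\max\{\rho_{\max},\rho_+^2\}\le\max\{\rho_{\max},(\rho^*)^2\}<\rho^*.$$
*Suppose that errors are independent, and fix the risk tolerances. Then, for all sufficiently small $\sigma_u$, every $1$-equilibrium has $\rho=\max\{\rho_{\max},(\rho^*)^2\}$.*

EPZ show that $\rho^2<(\rho^*)^2-\delta$ for some $\delta>0$. Theorem 2 gives this for every
$$\delta<(\rho^*)^2-\max\{\rho_{\max}^2,(\rho^*)^4\},$$
and with independent errors this range is exact.

The loss is substantial. Measure information by the increase in the precision of $v$. If $\rho\le(\rho^*)^2$, the price carries at most a fraction $(\rho^*)^2/(1+(\rho^*)^2)$ of the information in all signals. So the price either is no better than one signal or carries less than half of the available information.

The argument is as follows. When the price is better than every signal, a signal is used only if it is at least as correlated with the value as with the price. This caps the covariance between that signal's error and the error in the price. Averaging the caps with the weights that the price gives to the signals yields the bound.

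### 4.3. Equilibrium information with higher order trees

Since $I\ge2$, the vector $(v,s^i,f)$ is nondegenerate. The trees that are optimal when $p=f$ are the *limit trees* of type $i$. They depend only on $K$ and the information structure, so they can be found without solving for an equilibrium. The *reduced skeleton* of a tree is its skeleton without those edges $\{v,s^i_j\}$ for which both endpoints are adjacent to $p$.

**Definition 2.** At order $K$, an information structure is:

1. *price-centered* if, in every limit tree of every type, $p$ is adjacent to all other nodes;
2. *blocked* if some signal $s^i_j$ with $a^i_j\ne0$ is adjacent to $v$ in no limit tree of type $i$;
3. *tie-free* if every $a^i_j$ is nonzero and, for each type, all limit trees have the same reduced skeleton.

The reduction discards edges that add nothing to the score at the revealing price, because $v$ and $s$ are independent given $f$.

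**Theorem 3.** *Let $K\ge2$.*

*(a) If the structure is blocked, there is $\delta>0$ such that $\Delta\ge\delta$ in every $K$-equilibrium, for all risk tolerances and all $\sigma_u>0$.*

*(b) Suppose that the structure is price-centered, and fix the risk tolerances. There are $\eta,k_1,k_2>0$ such that, for all sufficiently small $\sigma_u$, a $K$-equilibrium with $\Delta\le\eta$ exists, and every such equilibrium satisfies*
$$k_1\sigma_u^{2/3}\le\Delta\le k_2\sigma_u^{2/3}.$$

*(c) Generic structures are tie-free, and every tie-free structure is either blocked or price-centered.*

*Hence, for tie-free structures, equilibrium prices are bounded away from full revelation if and only if the structure is not price-centered.*

The second parent changes the economics. With one parent, linking the value to a signal means giving up another link, and near full revelation the link given up is strictly better. With two parents, the value can be linked to the price and to a signal at once, provided that the signal is itself linked to the price. Any remaining information in the signal, however small, is then worth modeling. The obstacle that remains is competition among signals: they may explain one another so well that the price loses its link to one of them.

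We next find the constant in part (b). For a tie-free structure, all limit trees of type $i$ induce the same graph $H^i$ on the signals. Let $\mathcal A^i$ be the set of its cliques with at most $K-1$ elements. Let $M^i=\operatorname{Var}(s^i\mid f)$, and define a norm on $\mathbb R^J$ by
$$\|x\|_i=\min\Big\{\sum_{A\in\mathcal A^i}\sqrt{(x^A)'M^ix^A}\ :\ x=\sum_{A\in\mathcal A^i}x^A,\ \operatorname{supp}x^A\subset A\Big\}.\tag{7}$$

**Theorem 4.** *Let $K\ge2$, let the structure be tie-free and price-centered, and fix the risk tolerances. Along any sequence of $K$-equilibria with $\sigma_u\to0$ and $\Delta\to0$,*
$$\frac{\Delta}{\sigma_u^{2/3}}\longrightarrow\Big(\omega\sum_i\frac{\|a^i\|_i^2}{r^i}\Big)^{2/3}.$$

When $K\ge J+1$, traders are Bayesian and $\|x\|_i^2=x'M^ix$. When $K=2$, we have $\|x\|_i=\sum_j|x_j|(M^i_{jj})^{1/2}$. In general $\|x\|_i^2\ge x'M^ix$, by the triangle inequality. To leading order, a limit on the number of parents thus has the same effect on $\Delta$ as a reduction in the risk tolerances of Bayesian traders.

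## 5. Examples

We apply the analysis to two families of economies. In the first, every equilibrium becomes efficient. In the second, the inefficiency found by EPZ can persist until the order reaches the number of signals.

### 5.1. Independent errors or few signals

**Theorem 5.** *Let $K\ge2$, and suppose that errors are independent or that $J\le K$. Fix the risk tolerances. A $K$-equilibrium exists for every $\sigma_u>0$, and there is $k$, independent of $\sigma_u$, such that every $K$-equilibrium satisfies*
$$\Delta\le k\sigma_u^{2/3}.$$
*Moreover, a structure with independent errors is price-centered, and so are all structures near it.*

This result needs neither genericity nor a selection among equilibria. With independent errors, Theorem 2 gives a fixed positive loss for $K=1$, while Theorems 3 and 5 give a loss of exact order $\sigma_u^{2/3}$ for every $K\ge2$.

### 5.2. A common error

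Suppose that each type's signals share an error, so that
$$\Sigma^i=\zeta\mathbf 1\mathbf 1'+\xi\,\mathrm{Id}\quad\text{for all }i,\qquad\zeta\ge0,\ \xi>0.\tag{8}$$
Let $J\ge3$. The covariance of two signals of the same type is $\beta_f$ given $f$, and $\beta_s$ given a third signal of that type, where
$$\beta_f=\zeta-\frac{\zeta+\xi/J}{I},\qquad\beta_s=\frac{(\sigma_v^2+\zeta)\,\xi}{\sigma_v^2+\zeta+\xi}.$$

**Theorem 6.** *Let $J\ge3$ and consider the structure (8).*

*(a) If $\beta_f<\beta_s$, all structures near it are price-centered at every order $K\ge2$.*

*(b) If $\beta_f>\beta_s$, it has an open neighborhood $U$ with two properties. First, throughout $U$, a $K$-equilibrium exists for all $K$, all risk tolerances and all $\sigma_u>0$. Second, for a generic structure in $U$ there is $\delta>0$ such that $\Delta\ge\delta$ in every $K$-equilibrium with $K\le J-1$, for all risk tolerances and all $\sigma_u>0$.*

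The threshold does not depend on $K$. The algorithm fills a signal's last parent slot with whichever variable removes more of the common variation, and the slots already filled do not change that ranking.

Case (b) applies for all $I\ge2$, $J\ge3$ and $\sigma_v$ once the error correlation $\zeta/(\zeta+\xi)$ is at least $0.7$. Indeed, then $\beta_f\ge\zeta/2-\xi/6\ge\xi>\beta_s$. The exactly symmetric structure has ties, so the second claim of (b) concerns its generic perturbations.

Theorems 2, 5 and 6 together give the following.

**Corollary 1.** *Fix $I\ge2$ and $J\ge1$. Every economy has $K$-equilibria with $\Delta\to0$ as $\sigma_u\to0$ if and only if $K\ge\max\{2,J\}$.*

## 6. Conclusion

Tree-based forecasts can obstruct aggregation in two ways. With one parent, an informative price displaces the signals as predictors of the value. This happens in every economy and has an explicit cost. With more parents, the signals can displace the price as predictors of one another. This depends on the error covariances, and it can happen at every order from $2$ to $J-1$.

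Three questions remain open for correlated errors and $2\le K<J$. We have not classified structures with ties that are neither blocked nor price-centered. We have not proved existence for every structure. Finally, we have not ruled out additional, inefficient equilibria in price-centered structures.

## Appendix A. Proofs

We drop the type index when only one type is involved.

### A.1. Proof of Lemma 1

The old topological order remains valid, no parent set grows, and $R(y)$ is unchanged. Every edge not involving $y$ is kept. It therefore suffices to show that if $y$ and $w\ne x$ were two parents of some node, then $w$ is now adjacent to $x$. The nodes $w$ and $y$ were adjacent. If $w\in R(y)$, then $w$ was already adjacent to $x$. If $y\in R(w)$, then $x$ is now a parent of $w$. ∎

### A.2. Proof of Lemma 2

(a) Orient $R$ with $v$ first. Regress each child $x$ of $v$ on its parents. Let $d_x$ be the coefficient on $v$ and $e_x$ the residual. Differentiating $\log\nu_R$ in $v$ gives
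$$\tau_R(v-m_R)=\frac v{\sigma_v^2}-\sum_x\frac{d_xe_x}{\operatorname{Var}e_x},\qquad\tau_R=\frac1{\sigma_v^2}+\sum_x\frac{d_x^2}{\operatorname{Var}e_x}.\tag{9}$$
Each $e_x$ is uncorrelated with $v$, so $\operatorname{Cov}(\tau_Rm_R,v)=\tau_R\sigma_v^2-1\ge0$. If equality held, every $d_x$ would vanish, and deleting all edges at $v$ would leave the score unchanged. Attaching $v$ to one signal would then raise the score, contradicting optimality.

(b) Market clearing makes $z=\gamma\cdot s-u$ an affine function of $p$. The slope is nonzero because $z$ is not constant. Hence $\gamma\in\Gamma(p)=\Gamma(z)$.

Now take any $\gamma\in\Gamma(z)$ with $z=\gamma\cdot s-u$, together with distributions $\mu^i$ that generate it. Compute $b_R$ with $z$ as the price variable. Let $b$ and $\tau$ be the sums of $b_R$ and $\tau_R$ with weights $r^i\mu^i(R)$. At a price $p$ that is an invertible affine function of $z$, total demand is $\gamma\cdot s+bz-\tau p$. So the market clears exactly when $\tau p=(1+b)z$. By (a),
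$$\operatorname{Cov}((1+b)z,v)=\operatorname{Cov}(\gamma\cdot s+bz,v)>0.$$
Thus $1+b\ne0$, and $p=(1+b)z/\tau$ clears the market and has $\rho>0$. ∎

### A.3. Proof of Lemma 3

Let $X$ be a set of nodes other than $v$, and put $m=E[v\mid X]$ and $V_X=\operatorname{Var}(v\mid X)$. Since $2(m-q)(v-q)\ge(v-q)^2-(v-m)^2$,
$$\frac{E[(m-q)(v-q)]}{V_X}\ge\frac12\Big(\frac V{V_X}-1\Big)\ge\frac12\log\frac V{V_X}=\mathcal I(v;X)-\mathcal I(v;p).\tag{10}$$

The quantity $\tau_R(m_R-q)$ is the derivative of $\log\nu_R$ with respect to $v$, evaluated at $v=q$. So $\pi_R$ is a sum of contributions, one from each factor of $\nu_R$ that contains $v$. By (10), the factor $\nu(v\mid R(v))$ contributes at least $\mathcal I(v;R(v))-\mathcal I(v;p)$.

Every other such factor belongs to a signal $s_j$ with parents $\{v\}\cup W$. Let $\ell(t)=\log\nu(s_j\mid v=t,W)$. This function is concave, so
$$\ell'(q)(v-q)\ge\ell(v)-\ell(q).$$
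We have $E\ell(v)=-h(s_j\mid v,W)$. Also, $\nu(\cdot\mid v=q,W)$ is a density for $s_j$ that depends only on $(p,W)$. Nonnegativity of relative entropy therefore gives $E\ell(q)\le-h(s_j\mid p,W)$. So this factor contributes at least $\mathcal I(s_j;v,W)-\mathcal I(s_j;p,W)$. Adding the contributions proves (5).

(a) It suffices to orient $R$ so that $R'$ is a tree of order $K$. For $K=1$ this is automatic. If $v$ is adjacent to $p$, put $v$ second. Then $R'$ results from merging $v$ into $p$, and Lemma 1 applies. If the neighbors of $v$ form a clique, orient the remaining graph with $p$ first and put $v$ last.

(b) In $R'$, the node $v$ is a leaf attached to $p$. Hence $S(R')=\mathcal I(v;p)+S(D)$, where $D$ is a DAG on $(p,s)$. There is a tree $D^+$ of order $K$ on $(p,s)$ with $S(D^+)\ge S(D)$ in which $p$ is adjacent to every signal. If $J\le K$, take a complete DAG. Under the other hypothesis, put $v$ second and take $D^+=D$.

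Adding $v$ to $D^+$ with parents $\{p,s_j\}$ gives a tree of order $K$. Optimality then gives $S(R)\ge S(R')+\mathcal I(v;s_j\mid p)$ for every $j$. Finally,
$$\mathcal I(v;s_j\mid p)\ge\tfrac12\rho(v,s_j\mid p)^2\ge\frac{c_j^2}{2\sigma_v^2\operatorname{Var}s_j}.\qquad∎$$

### A.4. Proof of Theorem 1

We use a standard consequence of Kakutani's theorem.

> **(VI)** Let $D\subset\mathbb R^n$ be nonempty, compact and convex. Let $F$ be an upper hemicontinuous correspondence from $D$ to $\mathbb R^n$ with nonempty, compact, convex values. Then there are $x\in D$ and $y\in F(x)$ such that $x$ maximizes $y\cdot x'$ over $x'\in D$.

To see this, take a fixed point of $(x,y)\mapsto\arg\max_{x'\in D}y\cdot x'\times F(x)$.

Apply (VI) to $F(\gamma)=\Gamma(\gamma\cdot s-u)-\gamma$ on the ball of radius $n$. We obtain $\gamma_n$ and $g_n\in\Gamma(z_n)$, where $z_n=\gamma_n\cdot s-u$, such that $g_n=(1+\lambda_n)\gamma_n$ and $\lambda_n\ge0$. Here $\lambda_n=0$ unless $|\gamma_n|=n$. If some $\lambda_n$ is zero, Lemma 2 gives an equilibrium. Suppose not, and pass to a subsequence with $\gamma_n/n\to\hat\gamma\ne0$. Then $z_n/n\to\hat z=\hat\gamma\cdot s$.

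If two blocks of $\hat\gamma$ were nonzero, $(v,s^k,\hat z)$ would be nondegenerate for every $k$. Then $g_n$ would be bounded, although $|g_n|\ge n$. So exactly one block $\hat\gamma^i$ is nonzero.

*Step 1: total profit tends to zero.* Orient a tree with $v$ first, and let $W_x$ be the other parents of a child $x$ of $v$. By Bayes' rule, $\nu(x\mid v,W_x)$ is proportional, as a function of $v$, to $\nu(v\mid x,W_x)/\nu(v\mid W_x)$. Hence
$$\tau_Rm_R=\sum_x\Big(\frac{E[v\mid x,W_x]}{\operatorname{Var}(v\mid x,W_x)}-\frac{E[v\mid W_x]}{\operatorname{Var}(v\mid W_x)}\Big).$$
Each fraction has standard deviation at most $\sigma_v/\omega$. So, for any type $k$, the coefficients of $\gamma_R\cdot s^k+b_Rz_n$ on $(s,u)$ are bounded in $n$. The coefficient on $u$ gives $b_R=O(1)$, and those on $s^k$ then give $\gamma_R=O(n)$.

It follows that $\lambda_n=O(1)$. Also $\theta_n=\operatorname{Cov}(v,z_n)/\operatorname{Var}z_n=O(1/n)$. By (2), total profit satisfies
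$$g_n\cdot c_n=(1+\lambda_n)\theta_n\sigma_u^2\to0.$$

Fix $k\ne i$. Along a subsequence, some tree $R$ has mass bounded away from zero among traders of type $k$. All profits are nonnegative, so its profit tends to zero. Since $(v,s^k,\hat z)$ is nondegenerate, $R$ is optimal at $p=\hat z$ and has $\pi_R=0$ there.

*Step 2: this is impossible.* At $p=\hat z$, the price is independent of $s^k$ given $v$, and $c^k=V\mathbf 1$. If $v$ is not adjacent to $p$, then $b_R=0$. Lemma 2(a) then gives $\pi_R=V\gamma_R\cdot\mathbf 1>0$.

Otherwise put $p$ first and $v$ second. Conditional independence gives
$$\mathcal I(s_j;v,W)\ge\mathcal I(s_j;p,W)\tag{11}$$
for every set $W$ of nodes other than $s_j$ and $v$. The inequality is strict when $W\subset\{p\}$. There are three cases.

- If $v$ has a child, its first child has $W\subset\{p\}$. Then (5) and (11) give $\pi_R>0$.
- If $v$ has no child but some signal is a child of $p$, exchanging the labels $v$ and $p$ strictly raises the score, by (11).
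- If no signal is a child of either, making $v$ the parent of the first signal strictly raises the score.

Each case is a contradiction. ∎

### A.5. Proof of Theorem 2

Let $l$ index all $IJ$ signals, and write $\sigma_l^2=\Sigma_{ll}$ and $\rho_l=\rho(s_l,v)$. For $K=1$, (9) shows that the entry of $\gamma_R$ for $s_l$ is $\sigma_l^{-2}$ if $s_l$ is adjacent to $v$, and zero otherwise. In equilibrium, therefore, $\gamma\ge0$, and $\gamma\ne0$ because $\rho>0$.

Put $w=\gamma/(\gamma\cdot\mathbf 1)$. The price is a positive multiple of $v+w\cdot\epsilon-u/(\gamma\cdot\mathbf 1)$, whose standard deviation is $\sigma_v/\rho$. Thus
$$\rho(p,s_l)=\rho\,\rho_l\Big(1+\frac{(\Sigma w)_l}{\sigma_v^2}\Big).\tag{12}$$
An optimal forest cannot contain the strictly lightest edge of a triangle, because one of the other two edges can replace it. Hence
$$\gamma_l>0\quad\Longrightarrow\quad\rho_l\ge\min\{\rho,|\rho(p,s_l)|\}.\tag{13}$$

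*The upper bound.* Suppose that $\rho>\rho_{\max}$. By (12) and (13), $1+(\Sigma w)_l/\sigma_v^2\le1/\rho$ whenever $w_l>0$. Averaging with weights $w_l$ gives
$$\rho\le\frac{\sigma_v^2}{\sigma_v^2+w'\Sigma w}=\rho(w\cdot s,v)^2\le\rho_+^2.$$
The strict inequality in the theorem holds because $I\ge2$ and $0<\rho^*<1$.

*Equality.* Let errors be independent. We first show that $\gamma\to0$ along every sequence of equilibria with $\sigma_u\to0$. Otherwise, as $\gamma$ is bounded, a subsequence converges to some $\bar\gamma\ge0$ with $\bar\gamma\ne0$. At the limiting price $\bar p=\bar\gamma\cdot s$, (2) gives $\bar\gamma\cdot c=0$.

Now $c_l$ is a positive multiple of $\rho_l-\rho\,\rho(\bar p,s_l)$. All these correlations are positive, and $\rho<1$. If $\bar\gamma_l>0$, the limit of (13) therefore gives $c_l\ge0$, with equality only if $\rho(\bar p,s_l)=1$. Hence $\bar p$ is a multiple of a single signal $s_l$.

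Take any other signal $s_k$. Its correlation with any signal $s_{k'}\ne s_k$ is $\rho_k\rho_{k'}<\rho_k$, and this covers its correlation with $\bar p$. So, late in the sequence, $\{v,s_k\}$ is the strictly heaviest edge at $s_k$, and it lies in every optimal forest of that type. Then $\bar\gamma_k>0$, a contradiction.

Since $\gamma\to0$, for small $\sigma_u$ every type in every equilibrium has an optimal tree in which $v$ is adjacent to no signal. By Lemma 2(a), $v$ is then a leaf attached to $p$. It could instead be attached to any signal, so $\rho\ge\rho_{\max}$.

Orient this tree with $p$ first. Any signal $s_l$ could take $v$ as its parent, which is strictly better than having another signal as parent or having no parent. So its parent is $p$, and $\rho(p,s_l)\ge\rho_l$. By (12),
$$w_l\ge\sigma_v^2\sigma_l^{-2}(1/\rho-1)\quad\text{for all }l.$$
Summing over $l$, with $T=\sum_l\sigma_l^{-2}$, gives $\rho\ge\sigma_v^2T/(1+\sigma_v^2T)=(\rho^*)^2$. ∎

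### A.6. Proof of Theorem 3

By (3), the covariance matrix of $(v,s^i,q)$ is an affine function of $c$ that does not involve $\sigma_u$ or the risk tolerances. At $c=0$ it is the covariance matrix of $(v,s^i,f)$. By (T3), we can choose $\bar c>0$ such that, for $|c|\le\bar c$, these matrices are positive definite and all optimal trees are limit trees. By (2), $\Delta\ge c'C^{-1}c$, so a small loss forces a small $c$.

**Part (a).** Let $s^i_j$ be the signal in the definition of a blocked structure. An equilibrium with $|c|\le\bar c$ has $\gamma^i_j=0$. Then (2) gives $(C^{-1}c)^i_j=a^i_j\ne0$. So $|c|$, and hence $\Delta$, is bounded below by a positive constant that depends only on $K$ and the structure.

**Part (b).** Put
$$\alpha(c)=a-C^{-1}c,\qquad\psi(c)=\alpha(c)\cdot c.$$
The function $\psi$ is concave, and $\nabla\psi(0)=a$. Shrink $\bar c$ so that $|a|/2\le|\alpha(c)|\le2|a|$ and $\alpha(c)\cdot\nabla\psi(c)>0$ whenever $|c|\le\bar c$.

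Orient a limit tree with $p$ first and $v$ second. Every signal has $p$ as a parent. At $c=0$, no signal's factor depends on $v$, so $\gamma_R=0$. Since $\gamma_R$ is smooth in $c$, this fact and Lemma 3(b) give constants $L,\kappa'>0$, independent of $\sigma_u$, such that
$$|\gamma|\le L|c|,\qquad\gamma\cdot c\ge\kappa'|c|^2\tag{14}$$
for every fair price $q$ with $|c|\le\bar c$ and every $\gamma\in\Gamma(q)$.

*Existence.* Let $D=\{c:|c|\le\bar c,\ \psi(c)\ge0\}$. This set is compact and convex, and both constraints are strict at small positive multiples of $a$. For $c\in D$, define
$$\theta(c)=\sqrt{\psi(c)}/\sigma_u,\qquad q_c=\alpha(c)\cdot s-\theta(c)u.$$
Then $\operatorname{Cov}(s,v-q_c)=c$ and $\operatorname{Cov}(q_c,v-q_c)=\psi-\theta^2\sigma_u^2=0$. So $q_c$ is a fair price whose associated vector is $c$.

Apply (VI) to $F(c)=\alpha(c)-\theta(c)\Gamma(q_c)$. By the Kuhn–Tucker conditions, there are $c\in D$, $\gamma\in\Gamma(q_c)$ and $\lambda_1,\lambda_2\ge0$ with
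$$\alpha-\theta\gamma=-\lambda_1\nabla\psi+\lambda_2c,\qquad\lambda_1\psi=0,\qquad\lambda_2(\bar c-|c|)=0.$$

If $\psi=0$, then $\theta=0$. Taking the inner product with $\alpha$ gives $|\alpha|^2=-\lambda_1\alpha\cdot\nabla\psi\le0$, which is false. So $\theta>0$ and $\lambda_1=0$.

If $\lambda_2>0$, then $|c|=\bar c$. Taking the inner product with $c$ gives $\theta^2\sigma_u^2>\theta\,\gamma\cdot c$. Since $\theta^2\sigma_u^2\le\operatorname{Var}q_c\le\sigma_v^2$, it follows that
$$\kappa'\bar c^{\,2}\le\gamma\cdot c<\theta\sigma_u^2\le\sigma_v\sigma_u.$$
This fails for small $\sigma_u$. Hence $\alpha=\theta\gamma$ and $q_c=\theta(\gamma\cdot s-u)$. Lemma 2 gives an equilibrium with $|c|\le\bar c$.

*The rate.* Take any equilibrium with $|c|\le\bar c$. Write $\asymp$ for equality up to positive factors that are bounded above and below independently of $\sigma_u$ and of the equilibrium. By (2), $|\theta\gamma|=|\alpha(c)|\asymp1$. By (14), $c\ne0$, $|\gamma|\asymp|c|$ and $\theta\sigma_u^2=\gamma\cdot c\asymp|c|^2$. Thus $\theta\asymp1/|c|$ and $|c|^3\asymp\sigma_u^2$. Therefore
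$$\theta^2\sigma_u^2\asymp\sigma_u^{2/3},\qquad\Delta=\theta^2\sigma_u^2+O(\sigma_u^{4/3}).\tag{15}$$
Choosing $\eta$ so that $\Delta\le\eta$ implies $|c|\le\bar c$ completes part (b).

**Part (c): genericity.** Each $a^i_j$ is a rational function of the structure and is positive when errors are independent. So it is generically nonzero.

Fix a type $i$. At $p=f$, each $e^{2S(R)}$ is a rational function of the structure, being a product of ratios of determinants. The zero set of a nonzero rational function is closed and null. It therefore suffices to show that two trees whose scores agree for all structures have the same reduced skeleton.

We first describe laws that $(v,f,s^i)$ can have. Let $(y,x_1,\dots,x_J)$ be any nondegenerate centered normal vector with all $\rho(y,x_j)>0$, and let $t\in(0,1)$. Rescale so that $\operatorname{Var}y=\operatorname{Cov}(y,x_j)=1$. Set
$$\sigma_v^2=t,\qquad\Sigma^i=\operatorname{Var}(x\mid y)+(1-t)\mathbf 1\mathbf 1'.$$
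By the Sherman–Morrison formula, $\mathbf 1'(\Sigma^i)^{-1}\mathbf 1<1/(1-t)$. Since $I\ge2$, the other matrices can be chosen so that $\mathbf 1'\Sigma^{-1}\mathbf 1=1/(1-t)$.

The variable $y^*=(1-t)\mathbf 1'\Sigma^{-1}s$ is then a multiple of $f$. It has variance $1$ and covariance $1$ with every signal. Also $\operatorname{Var}(s^i)=\operatorname{Var}(x\mid y)+\mathbf 1\mathbf 1'$. So $(y^*,s^i)$ has the law of $(y,x)$. Moreover, $\rho(v,y^*)^2=t$, and $v$ is independent of $s^i$ given $y^*$.

By continuity, the two scores therefore agree for every nondegenerate law in which $0<\rho(v,p)<1$, all $\rho(p,s_j)\ge0$, and $v$ is independent of the signals given $p$. Nodes that are independent of all others can be deleted without changing a score. We use three such laws.

1. Make $p$ and the signals mutually independent. The score shows whether $\{v,p\}$ is an edge.
2. Among $p$ and the signals, correlate only $s_j$ and $s_k$. The score now shows whether $\{s_j,s_k\}$ is an edge.
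3. Among $p$ and the signals, correlate only $p$ and $s_j$. Put $P=\mathcal I(p;s_j)$ and $Q=\mathcal I(v;s_j)$, so that $P>Q>0$. If $\{v,p\}$ is absent, the score is one of the distinct numbers $0,Q,P,P+Q$, and it identifies which of $\{v,s_j\}$ and $\{p,s_j\}$ are edges. If $\{v,p\}$ is present, the score minus $\mathcal I(v;p)$ is $P$ when $\{p,s_j\}$ is an edge, $Q$ when only $\{v,s_j\}$ is, and $0$ otherwise.

Together these determine the reduced skeleton.

**Part (c): the two cases are exhaustive.** Suppose that the structure is tie-free and not price-centered. Take a limit tree $R$ in which $p$ is not adjacent to all other nodes. The same is then true of every limit tree of that type. At $p=f$, conditional independence gives
$$\mathcal I(s_j;v,W)\le\mathcal I(s_j;p,W),\qquad\mathcal I(v;W)\le\mathcal I(v;p),\tag{16}$$
for sets $W$ that exclude $v$ and, in the first inequality, $s_j$.

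First let $v$ be adjacent to $p$ in $R$, and put $p$ first and $v$ second. Suppose that every signal is adjacent to $v$ or $p$. Merging $v$ into $p$ then gives a tree in which $p$ is adjacent to all nodes. By (16) it is a limit tree, a contradiction. So some signal is adjacent to neither. It is adjacent to $p$ in no limit tree, so an edge from it to $v$ would appear in the reduced skeleton. Hence no limit tree has that edge, and the structure is blocked.

Now let $v$ not be adjacent to $p$. The reduction removes nothing, so all limit trees of this type have the same skeleton. It suffices to show that some signal is not adjacent to $v$.

Suppose that all are. Orienting with $v$ first and using (T2) shows that $p$ has no children, so its neighbors form a clique $A$ of signals. Reorient so that the order is $A$, then $v$, then the other signals, then $p$. Exchange the labels $v$ and $p$, and make $p$ the only parent of $v$, which is now last. The result is a tree of order $K$.

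The term $\mathcal I(p;A)$ appears in both scores. The term $\mathcal I(v;A)$ has become $\mathcal I(v;p)$, and each later signal has $p$ in place of $v$ as a parent. By (16), the new tree is a limit tree. It contains $\{v,p\}$, a contradiction. ∎

### A.7. Proof of Theorem 4

Fix a type and a limit tree, and let $A$ be the set of signals adjacent to $v$. If $s_j\in A$, order the clique $s_j,p,v$ first and merge $v$ into $s_j$. Every other signal has $p$ as a parent, so at $p=f$ no term of the score falls. The result is a limit tree in which $s_j$ is adjacent to the rest of $A$. These edges therefore belong to $H^i$. So $A\cup\{v,p\}$ is a clique of the original tree, and $A\in\mathcal A^i$.

Thus each limit tree consists of $H^i$, edges from $p$ to all signals, and a last node $v$ with parents $\{p\}\cup A$. Every $A\in\mathcal A^i$ gives a tree of order $K$ in this way. At any price, the scores of these trees differ only through $\mathcal I(v;s_A\mid p)$.

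Late in the sequence, $|c|\le\bar c$, so all optimal trees have this form. Let $M=\operatorname{Var}(s^i\mid p)$ and
$$\chi_i^2=\max_{A\in\mathcal A^i}(c^i_A)'M_{AA}^{-1}c^i_A,\qquad\chi_i\ge0,$$
where the empty set has value zero. An optimal tree uses a maximizing set $A$. Its vector $\gamma_R$ is supported on $A$ and equals $M_{AA}^{-1}c^i_A/(V-\chi_i^2)$ there.

Let $\|\cdot\|_{i,p}$ be the norm (7) with $M$ in place of $M^i$. Averaging over trees gives
$$\gamma^i\cdot c^i=\frac{r^i\chi_i^2}{V-\chi_i^2},\qquad\|\gamma^i\|_{i,p}\le\frac{r^i\chi_i}{V-\chi_i^2}.$$
Applying Cauchy–Schwarz to each piece in (7) gives $x\cdot c^i\le\chi_i\|x\|_{i,p}$ for all $x$. So the displayed inequality is an equality; this is trivial when $\chi_i=0$. Hence
$$\gamma^i\cdot c^i=\frac{(V-\chi_i^2)\|\gamma^i\|_{i,p}^2}{r^i}.$$
Multiply by $\theta^2$, sum over types and use (2):
$$\theta^3\sigma_u^2=\sum_i\frac{(V-\chi_i^2)\|\theta\gamma^i\|_{i,p}^2}{r^i}\longrightarrow\omega\sum_i\frac{\|a^i\|_i^2}{r^i}.$$
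The limit holds because $c\to0$, which gives $V\to\omega$, $\chi_i\to0$, $M\to M^i$ and $\theta\gamma\to a$. Since $\theta^2\sigma_u^2=(\theta^3\sigma_u^2)^{2/3}\sigma_u^{2/3}$, the result follows from (15). ∎

### A.8. Proof of Theorem 5

It suffices to find $\kappa_1>0$, depending only on the structure, such that every optimal tree at every price satisfies
$$\pi_R\ge\kappa_1|c^i|^2.\tag{17}$$
Theorem 1 then gives existence. Moreover, (2) and (4) give, in every equilibrium,
$$\kappa_1\big(\min_ir^i\big)\frac{\Delta^2}{|a|^2}\le\kappa_1\big(\min_ir^i\big)|c|^2\le\sigma_u\sqrt\Delta,$$
which is the claimed bound.

For $J\le K$, (17) is Lemma 3(b). So let errors be independent, fix a type, and put
$$\kappa_0=\min_k\big[\mathcal I(s_k;v)-\mathcal I(s_k;s_{-k})\big]=\min_k\mathcal I(v;s_k\mid s_{-k})>0.$$
Since $c$ is bounded over all prices, (17) follows from the second inequality in (6) once we show that
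$$\pi_R\ge\min\Big\{\kappa_0,\ \max_j\mathcal I(v;s_j\mid p)\Big\}.\tag{18}$$

Orient an optimal $R$ with $p$ first, and with $v$ second if it is adjacent to $p$. Let $Q$ be the set of signals not adjacent to $p$. Give $v$ the parent set $\{p\}$ and each signal in $Q$ the parent set $\{p,v\}$, leaving the rest unchanged. By (T2), the result is a tree of order $K$. Optimality of $R$ gives
$$\mathcal I(v;R(v))-\mathcal I(v;p)\ge\sum_{s_k\in Q}\big[\mathcal I(s_k;v,p)-\mathcal I(s_k;R(s_k))\big].\tag{19}$$
For $s_k\in Q$, independence of errors gives $\mathcal I(s_k;R(s_k))\le\mathcal I(s_k;v)$. So each bracket is at least $\mathcal I(s_k;p\mid v)\ge0$. It is at least $\kappa_0$ if $v\notin R(s_k)$.

If $v$ is adjacent to $p$, the left side of (19) is zero. Every signal in $Q$ is then adjacent to $v$, and Lemma 3(b) gives (18).

If $v$ is not adjacent to $p$, let $A$ be its set of parents and $B\supset A$ its set of neighbors. Formula (9) and independence of errors give $m_R=E[v\mid s_B]$ and $\tau_R=1/\operatorname{Var}(v\mid s_B)$. By (10),
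$$\pi_R\ge\big[\mathcal I(v;s_B)-\mathcal I(v;s_A)\big]+\big[\mathcal I(v;s_A)-\mathcal I(v;p)\big].$$
Both brackets are nonnegative, the second by (19). At least one of three cases holds.

- Some $s_k\in Q$ does not have $v$ as a parent. Then the second bracket is at least $\kappa_0$.
- Some $s_k\in Q$ has $v$ as a parent. Then $s_k\in B\setminus A$, and the first bracket is at least $\mathcal I(v;s_k\mid s_A)=\mathcal I(s_k;v)-\mathcal I(s_k;s_A)\ge\kappa_0$.
- $Q$ is empty. Then $v$ has no children by (T2), and it could take the parents $\{p,s_j\}$ for any $j$. So the second bracket is at least $\max_j\mathcal I(v;s_j\mid p)$.

This proves (18).

Finally, take $p=f$. If $v$ were not adjacent to $p$, the left side of (19) would be negative, because $I\ge2$. So $v$ is adjacent to $p$ and the left side is zero. Each bracket is positive, since $\operatorname{Cov}(s_k,f\mid v)=\omega>0$. Hence $Q$ is empty, and the structure is price-centered. By (T3), so are all nearby structures. ∎

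### A.9. Proof of Theorem 6

Consider a normal vector with positive definite covariance matrix $\beta\mathbf 1\mathbf 1'+\xi\,\mathrm{Id}$. The variance of one coordinate given $m$ others is
$$\phi_m(\beta)=\xi+\frac{\xi\beta}{\xi+m\beta},$$
which is strictly increasing in $\beta$.

Under (8), $f$ is a multiple of the average of all signals. The signals of one type have a covariance matrix of the above form, with

- $\beta=\sigma_v^2+\zeta$ unconditionally;
- $\beta=\zeta$ given $v$;
- $\beta=\beta_f<\zeta$ given $f$, or given $(f,v)$;
- $\beta=\beta_s$ for the remaining signals, given one of them.

The term of a signal in the score is a strictly decreasing function of its residual variance given its parents. Put $m_k=\min\{k-1,K-1\}$. Only finitely many orders need attention, since all orders $K\ge J+1$ allow the same trees.

**Part (a).** Take $p=f$ and orient any tree with $p$ first. The term of $v$ is at most $\mathcal I(v;f)$, with equality only if $p\in R(v)$.

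Consider the $k$th signal in the order. If $p$ is one of its parents, its residual variance is at least $\phi_{m_k}(\beta_f)$. If not, the residual variance is strictly larger than this. Indeed, it is at least $\phi_{m_k}(\zeta)$ when the signal has at most $m_k$ signal parents, and it equals $\phi_{K-1}(\beta_s)$ when it has $K$ signal parents.

All these bounds are attained together by the tree in which $v$ has parent $p$ and $s_k$ has parents $p,s_1,\dots,s_{m_k}$. So $p$ is adjacent to all nodes in every limit tree. Fact (T3) extends this to a neighborhood.

**Part (b): the gap.** Let $2\le K\le J-1$ and $p=f$. Take a tree in which $p$ is adjacent to all nodes, and put $p$ first. Its $k$th signal has residual variance at least $\phi_{m_k}(\beta_f)$, and the term of $v$ is $\mathcal I(v;f)$.

Compare it with the tree in which $p,s_1,\dots,s_K$ form a clique, $v$ has parent $p$, and each later signal has parents $s_1,\dots,s_K$. This tree attains the same bounds for $v$ and the first $K$ signals. For each of the other $J-K\ge1$ signals, it has residual variance $\phi_{K-1}(\beta_s)<\phi_{K-1}(\beta_f)$. So its score is strictly higher.

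Hence no limit tree links $p$ to all nodes, and by (T3) the same holds for nearby structures. By Theorem 3(c), a generic nearby structure is blocked at each of these orders. Theorem 3(a), together with Theorem 2 for $K=1$, gives $\delta$.

**Part (b): existence.** The case $K=1$ follows from Theorem 1 and Lemma 3(a), and the case $K\ge J$ from Theorem 5. Let $2\le K\le J-1$. By Theorem 1 and Lemma 3(a), it suffices to show the following for all nearby structures and all prices: a tree is not optimal if the neighbors of $v$ form a set $B$ of signals that is not a clique.

Work first at the structure (8). Orient such a tree with $v$ first. By (T2), the nodes of $B$ can be listed next. We change only the parents of these nodes, and we keep every edge within $B$. No later node has $v$ as a parent, so later parent sets remain cliques and their terms are unchanged.

The $k$th node of $B$ has $v$ and at most $m_k$ signals as parents, so its residual variance is at least $\phi_{m_k}(\zeta)$. Note that $\zeta>\beta_f>\beta_s>0$.

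If $|B|\le K$, make $B\cup\{v\}$ complete. This adds a signal parent to some node. It strictly raises the score, because $\phi_m(\zeta)$ is strictly decreasing in $m$.

If $|B|>K$, make $v$ and the first $K$ nodes of $B$ complete. Then, in order, replace the parents of each later node of $B$ by a clique of $K$ earlier signals that contains its former signal parents. Such a clique exists by induction: every clique among the earlier signals lies in the initial clique of size $K$ or in a clique of size $K+1$ formed by a node and its new parents. The first $K$ nodes now have residual variances $\phi_{m_k}(\zeta)$. The others have $\phi_{K-1}(\beta_s)<\phi_{K-1}(\zeta)$. So the score strictly rises.

In both cases the gain depends only on the law of $(v,s^i)$, and not on the price. There are finitely many trees, so all these gains remain positive on a single neighborhood of (8). ∎

## References

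Chow, C. K. and C. N. Liu (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14, 462–467.

Eliaz, K., R. Spiegler and Y. Weiss (2021). Cheating with models. *American Economic Review: Insights* 3, 417–434.

Ellis, A., M. Piccione and S. Zhang (2026). Equilibrium information aggregation under machine learning. arXiv:2607.13670.

Grossman, S. (1976). On the efficiency of competitive stock markets where trades have diverse information. *Journal of Finance* 31, 573–585.

Hellwig, M. F. (1980). On the aggregation of information in competitive markets. *Journal of Economic Theory* 22, 477–498.

Kyle, A. S. (1989). Informed speculation with imperfect competition. *Review of Economic Studies* 56, 317–355.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Obozinski, G., L. Jacob and J.-P. Vert (2011). Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

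Spiegler, R. (2016). Bayesian networks and boundedly rational expectations. *Quarterly Journal of Economics* 131, 1243–1290.

Spiegler, R. (2020). Can agents with causal misperceptions be systematically fooled? *Journal of the European Economic Association* 18, 583–617.

Srebro, N. (2001). Maximum likelihood bounded tree-width Markov networks. *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.2311.

Tarjan, R. E. and M. Yannakakis (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 566–579.
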